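\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\dA}{\delta_{\mathrm{MSD0}}}
\newcommand{\dB}{\delta_{\mathrm{MSD1}}}
\newcommand{\dC}{\delta_{\mathrm{CLT}}}
\newcommand{\dS}{\delta_{\mathrm{SP}}}
\newcommand{\dM}{\delta_{\mathrm{MA}}}
\DeclareMathOperator{\Var}{Var}

\title{The Limits of Saddle-Point Accounting\\ for the Subsampled Gaussian Mechanism}
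\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The saddle-point accountant (SPA) estimates the privacy curve of a composition from a few values and derivatives of a cumulant generating function (CGF). We determine limits of this approach for the Poisson-subsampled Gaussian mechanism with sampling rate $\lambda$ and noise $\sigma$. First, the two basic SPA estimates of $\delta$ are correct up to a constant factor, uniformly over $\sigma\ge1$, $\eps\ge0$ and the number $n$ of compositions, if and only if $\lambda\ge 1/(1+e^2)\approx0.119$. Second, we fix $\sigma$ and let $\lambda\to0$, with $\delta=\lambda^a$ and with $n$ growing polynomially in $1/\lambda$ so that the true $\eps$ has a finite limit $\eps_0$. The two estimates then report an $\eps$ that tends to $\eps_0$ if and only if $\eps_0\ge a/\sigma^2$, and the higher-order SPA estimate of $\delta$ becomes negative at every fixed $\eps>\sigma^2\eps_0^2/a$. In the same regime we find, for every fixed $k$, the exact limit of the smallest $\eps$ that \emph{any} accountant can certify from $k$ exact CGF values at real points. Every two additional values lower it by $1/\sigma^2$, until it reaches $\eps_0$.
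\end{abstract}

\section{Introduction}

Differential privacy (DP) in machine learning is usually obtained from DP-SGD~\cite{Abadi}, which applies one mechanism many times. At each step, every record joins the batch with probability $\lambda$, and Gaussian noise of scale $\sigma$ is added to the sum of the clipped gradients. A \emph{privacy accountant} converts $\lambda$, $\sigma$ and the number of steps $n$ into a guarantee of the following kind.

\begin{definition}[$(\eps,\delta)$-DP~\cite{Dwork}]
A mechanism $\mathcal M$ is $(\eps,\delta)$-DP if the inequality $\PP[\mathcal M(D)\in A]\le e^{\eps}\,\PP[\mathcal M(D')\in A]+\delta$ holds for all events $A$ and all neighboring datasets $D,D'$.
\end{definition}

Let $L$ be the privacy loss random variable (PLRV) of one step, and let $S_n$ be a sum of $n$ independent copies of $L$. The quantity to be computed is the \emph{composition curve}
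\begin{equation}\label{eq:curve}
\delta_n(\eps)\triangleq\E\big[(1-e^{\eps-S_n})^+\big].
\end{equation}
Numerical accountants~\cite{Gopi} discretize the whole law of $L$. The saddle-point accountant (SPA) of Alghamdi, Asoodeh, Calmon, Gomez, Kosut, Sankar and Wei~\cite{SPA} needs far less. With $K(t)\triangleq\log\E e^{tL}$, it forms
\[
F_\eps(t)\triangleq nK(t)-\eps t-\log t-\log(1+t),
\]
finds the minimizer $t_0>0$ (the saddle point), and returns one of
\begin{equation}\label{eq:msd}
\dA(\eps)\triangleq\frac{e^{F_\eps(t_0)}}{\sqrt{2\pi F_\eps''(t_0)}},\qquad
\dB(\eps)\triangleq\dA(\eps)\left(1+\frac{F_\eps^{(4)}(t_0)}{8F_\eps''(t_0)^2}-\frac{5F_\eps^{(3)}(t_0)^2}{24F_\eps''(t_0)^3}\right),
\end{equation}
or a third estimate $\dC$, recalled in Section~\ref{sec:setup}. The error of $\dC$ is shown in~\cite{SPA} to decay with $n$ for a fixed mechanism, and all three estimates do very well in the experiments there on DP-SGD. In DP-SGD, however, $\lambda$, $\sigma$, $n$ and $\delta$ are chosen together. One would therefore like a guarantee that is uniform in these parameters, either for SPA or for a better formula that uses equally few values of $K$.

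We determine when SPA has such a guarantee, and how much a better formula can gain at small sampling rates.

\begin{enumerate}
\item \textbf{A sharp threshold in the sampling rate (Theorem~\ref{thm:threshold}).} The estimates $\dA$ and $\dC$ are within a constant factor of $\delta_n(\eps)$, for all $\sigma\ge1$, $n\ge1$ and $\eps\ge0$, if and only if
\begin{equation}
\boxed{\lambda\ \ge\ \lambda_c\triangleq\frac1{1+e^2}.}
\end{equation}
For fixed $\lambda<\lambda_c$ and large $R=\sigma^2/n$, they are too small by a factor $\Omega(R^{1/4})$ at one value of $\eps$, and too large by a factor $e^{\Omega(R)}$ at another.

\item \textbf{The exact error of SPA at small sampling rates (Theorem~\ref{thm:spa}).} Fix $\sigma$, let $\lambda\to0$ with $\delta=\lambda^a$ and $n=\lambda^{-\nu+o(1)}$, $0<\nu\le2$, and scale $n$ so that the true $\eps$ tends to $\eps_0<\infty$ (Assumption~\ref{ass}). Then the $\eps$ reported by $\dA$ or $\dC$ tends to $\eps_0+\Gamma$, where
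\begin{equation}\label{eq:gamma}
\boxed{\Gamma\triangleq\frac{\big((\eps_c-\eps_0)^+\big)^2}{2\eps_c},\qquad \eps_c\triangleq\frac a{\sigma^2}.}
\end{equation}
This is the same limit as for the moments accountant. When $0<\eps_0<\eps_c$, the refinement $\dB$ errs in the unsafe direction: it turns negative before $\eps$ reaches $\eps_0$.

\item \textbf{The best possible use of $k$ CGF values (Theorem~\ref{thm:opt}).} In the same regime, for each fixed $k\ge1$, the smallest $\eps$ that can be certified from $k$ exact values of $K$ at real points, with derivatives counted by multiplicity, tends to
\begin{equation}\label{eq:opt}
\boxed{\eps_0+\left(\Gamma-\frac{2\lceil k/2\rceil-\nu}{2\sigma^2}\right)^{+}.}
\end{equation}
The lower bound holds even if the points are chosen with full knowledge of the mechanism.
\end{enumerate}

Section~\ref{sec:setup} gives the model and discusses earlier work. Section~\ref{sec:method} develops the tools, and Section~\ref{sec:main} states the theorems. The longer proofs are in the appendices.

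\section{Setup and Related Work}\label{sec:setup}

\paragraph{Privacy curves.} A \emph{PLRV} is a real random variable $L$ with $\E e^{-L}=1$. Equivalently, it has the law of $\log\frac{dP}{dQ}(X)$, $X\sim P$, for two equivalent probability measures $P,Q$. We write $M(t)=\E e^{tL}$, so that $K=\log M$ and $K(0)=K(-1)=0$. We use \eqref{eq:curve} for all real $\eps$, and write $\delta_n^{L'}$ for the curve of another PLRV $L'$. Given a target $\delta$, a curve $D$ \emph{reports} the value
\[
\eps[D]\triangleq\inf\{\eps\ge0: D(\eps)\le\delta\}.
\]
The letters $c,C$ denote positive constants that may change from line to line.

\paragraph{Subsampling.} Throughout, $0<\lambda<1$, and $L$ is the PLRV of
\[
P=(1-\lambda)\cN(0,\sigma^2)+\lambda\,\cN(1,\sigma^2),\qquad Q=\cN(0,\sigma^2).
\]
This is the pair used in the experiments of~\cite{SPA}. It describes the removal of one record; see~\cite{Zhu,Lebeda} for the role of the reversed pair. With $Y=(2X-1)/(2\sigma^2)$ we have
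\begin{equation}\label{eq:Y}
L=\log(1-\lambda+\lambda e^Y),\qquad Y\sim\cN\big(-\tfrac1{2\sigma^2},\tfrac1{\sigma^2}\big)\text{ under }Q,\qquad \E g(L)=\E_Q[g(L)e^L].
\end{equation}
Let $p$ be the density of $L$ under $P$. Since $K$ is finite everywhere and $L$ is unbounded above, every $\eps\ge0$ has a unique saddle point. The third estimate of~\cite{SPA} and the moments accountant~\cite{Abadi} are
\[
\dC(\eps)\triangleq e^{nK(t_0)}\,\E\big[e^{-t_0Z}(1-e^{\eps-Z})^+\big],\qquad \dM(\eps)\triangleq\inf_{t\ge0}e^{nK(t)-\eps t},
\]
where $Z\sim\cN(nK'(t_0),nK''(t_0))$. We write $\dS$ for either of $\dA$ and $\dC$.

\paragraph{Accountants that read $k$ CGF values.} We describe such an accountant by the PLRVs that it cannot tell apart.

\begin{definition}[Twins]\label{def:twin}
Let $T$ be a multiset of $k$ real numbers, and let $T^+$ be $T$ with one further copy of each of $0$ and $-1$. Let $\cE_T$ be the $(k+2)$-dimensional span of the functions $x^je^{\tau x}$, where $\tau\in T^+$ and $j\ge0$ is less than the multiplicity of $\tau$. A PLRV $L'$ is a \emph{$T$-twin} of $L$ if $\E f(L')=\E f(L)$ for all $f\in\cE_T$. The \emph{best curve certifiable from $k$ values} is
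\[
\bar\delta_k(\eps)\triangleq\inf_{|T|=k}\ \sup\big\{\delta_n^{L'}(\eps): L'\text{ is a $T$-twin of }L\big\}.
\]
\end{definition}

Thus a twin shares with $L$ the numbers $K^{(j)}(\tau)$ for these $\tau$ and $j$. Suppose that a deterministic accountant reads $k$ of them, possibly adaptively, and returns an upper bound that is valid for every PLRV. It behaves identically on $L$ and on the twins for the points it has read, so its output on $L$ is at least $\bar\delta_k(\eps)$. Negative points are allowed, so R\'enyi divergences in both directions are covered. The search for good points is not charged. In this count $\dS$ uses $k=3$ values and $\dB$ uses $k=5$, all at $t_0$.

\paragraph{Earlier work.} The closest work is~\cite{SPA}. Our results are consistent with its theorems. Its asymptotic error bounds assume that the mean and variance per step have positive limits, which excludes our regimes, and it points out that its estimates are not certified bounds. The Edgeworth accountant~\cite{Edgeworth} is another method based on a few cumulants, taken without tilting.

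It is well known that the R\'enyi divergences of the subsampled Gaussian rise abruptly at an order comparable to $\sigma^2\log(1/\lambda)$~\cite{Abadi,tCDP,WBK,MTZ}. The resulting floor for the moments accountant follows easily, and we include it only for comparison. The optimal conversion of R\'enyi \emph{upper bounds} to DP was studied in~\cite{Balle,Asoodeh,Zhu} and settled for entire R\'enyi curves by Riess et al.~\cite{Riess}. The extremal pairs there need only satisfy inequalities, and need not be $n$-fold products. They therefore give no lower bound for a method like SPA, which exploits both exact values and independence. Our twins match exact values and are composed $n$ times. Bok~\cite{Bok} shows that R\'enyi accounting can benefit from a different dominating pair under replacement adjacency; here the pair is the same for all methods. We know of no earlier form of the threshold $\lambda_c$ for SPA or of \eqref{eq:opt}.

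Several ideas in the proofs are classical. The potential in Proposition~\ref{prop:shape} is that of the Curie--Weiss model~\cite{EN}. Saddle-point approximations are known to break down when one summand dominates, as in condensation~\cite{EMZ}. The twins come from the duality between moment problems and nonnegative generalized polynomials~\cite{KS}, together with an inequality of Tur\'an type~\cite{Turan} that we prove directly.

\section{Lower Bound Methodology}\label{sec:method}

We first express the error of SPA through one value of a density. We then find the shape of $p$, and finally construct twins.

\subsection{Exponential Tilting and the Density at the Mean}

For $t>0$, let $\tilde S_n$ be a sum of $n$ independent variables with density $\tilde p(x)=e^{tx}p(x)/M(t)$. Let $E_t,E_{t+1}$ be exponential variables with rates $t,t+1$, independent of each other and of $\tilde S_n$. Put $W_n\triangleq\tilde S_n-E_t-E_{t+1}$. The next lemma rephrases the tilting formula of~\cite[Section~3.1]{SPA}.

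\begin{lemma}\label{lem:density}
For $n\ge0$, $t>0$ and $\eps\in\R$, we have $\delta_n(\eps)=e^{F_\eps(t)}f_{W_n}(\eps)$, where $f_{W_n}$ is the density of $W_n$. The tilt $t$ is the saddle point exactly when $\eps=\E W_n$, and in that case
\begin{equation}\label{eq:ratio}
\frac{\delta_n(\eps)}{\dA(\eps)}=\sqrt{2\pi\Var W_n}\ f_{W_n}(\E W_n).
\end{equation}
\end{lemma}
\begin{proof}
The density of $E_t+E_{t+1}$ is $g(x)=t(t+1)e^{-tx}(1-e^{-x})^+$. Hence
\[
\delta_n(\eps)=M(t)^n\,\E\big[e^{-t\tilde S_n}(1-e^{\eps-\tilde S_n})^+\big]=e^{F_\eps(t)}\,\E g(\tilde S_n-\eps)=e^{F_\eps(t)}f_{W_n}(\eps).
\]
Also, $\E W_n=\eps+F_\eps'(t)$ and $\Var W_n=F_\eps''(t)$.
\end{proof}

The right side of \eqref{eq:ratio} is of order one for log-concave laws. We need a stable form of this fact. Call a density $f$ \emph{$D$-log-concave} if $e^{-D}h\le f\le h$ for some log-concave function $h$.

\begin{lemma}\label{lem:lc}
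Let $f$ be a $D$-log-concave density with mean $\mu$ and standard deviation $s$. With $c,C$ depending only on $D$, its fourth central moment is at most $Cs^4$, and
\begin{equation}\label{eq:reg}
\sup f\le C/s,\qquad f(x)\ge c/s\quad\text{for }|x-\mu|\le cs.
\end{equation}
\end{lemma}
\begin{proof}
We use three standard facts about a log-concave density $g$ with standard deviation $s_g$; see~\cite[Section~5]{LV} and~\cite[Section~4]{Bobkov}. It is bounded by $C/s_g$, its fourth central moment is at most $Cs_g^4$, and $g(x)\ge (c/s_g)\min\{\int_{-\infty}^xg,\int_x^\infty g\}$.

Take $g=h/\int h$, so that $e^{-D}g\le f\le e^Dg$. Then $s\asymp s_g$ and the two means differ by $O(s)$, which gives both upper bounds. If $X\sim f$, the fourth moment bound and H\"older's inequality give $\E(X-\mu)^+=\E(\mu-X)^+\ge cs$. By Cauchy--Schwarz, each side of $\mu$ has $f$-mass at least $c$. Since $f\le C/s$, the same holds, with a smaller $c$, for each side of any $x$ with $|x-\mu|\le cs$. It then holds for the $g$-mass too, and the third fact gives the lower bound.
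\end{proof}

The estimate $\dC$ equals $e^{F_\eps(t_0)}$ times the density of $Z-E_{t_0}-E_{t_0+1}$ at $\eps$. This law is log-concave, with mean $\eps$ and variance $F_\eps''(t_0)$. So, with absolute constants,
\begin{equation}\label{eq:same}
c\,\dA(\eps)\le\dC(\eps)\le C\,\dA(\eps).
\end{equation}

\subsection{The Shape of the Privacy Loss}

Parametrize the support of $L$ by $x(u)=\log(1-\lambda)+\log(1+e^u)$, $u\in\R$, and set
\[
b\triangleq\log\frac{1-\lambda}\lambda+\frac3{2\sigma^2},\qquad t_*\triangleq2\sigma^2b-2,\qquad G(x(u))\triangleq V(u)\triangleq2b\log\cosh\frac u2-\frac{u^2}2 .
\]

\begin{proposition}\label{prop:shape}
On its support, $p(x)\propto\exp(\sigma^2G(x)-t_*x)$. Moreover:
\begin{enumerate}
\item[(i)] $p$ is log-concave if and only if $b\le2$.
\item[(ii)] If $b>2$, then $G$ has exactly two global maximizers $x_\pm=x(\pm u_b)$, where $u_b>0$ solves $u=b\tanh(u/2)$, and $G''(x_\pm)<0$. In this case $p$ is $\sigma^2b(b-2)$-log-concave.
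\end{enumerate}
\end{proposition}
\begin{proof}
We have $L=x(U)$ with $U=Y-\log\frac{1-\lambda}\lambda$, and $U\sim\cN(\sigma^{-2}-b,\sigma^{-2})$ under $Q$. Also $du/dx=1+e^{-u}=e^{x-u}/(1-\lambda)$. By \eqref{eq:Y},
\[
p(x)\propto e^{2x-u}e^{-\sigma^2(u+b-\sigma^{-2})^2/2}\propto \exp\big(2x-\sigma^2bu-\sigma^2u^2/2\big).
\]
Substituting $u=2x-2\log\cosh(u/2)+\mathrm{const}$ in the linear term gives the formula. Differentiating,
\[
V'(u)=b\tanh(u/2)-u,\qquad G''(x)=-e^{-u}(1+e^{-u})\,(e^u+1-u-b).
\]
Since $\min_u(e^u+1-u)=2$, part (i) follows.

Let $b>2$. The function $V$ is even. By strict concavity of $\tanh$ on $(0,\infty)$, it increases on $[0,u_b]$, decreases afterwards, and has $V''(u_b)<0$. The function $G''$ has exactly two zeros, and by Rolle's theorem both lie in $(x_-,x_+)$. Replacing $G$ on $[x_-,x_+]$ by its maximum therefore gives a concave majorant, which exceeds $G$ by at most $V(u_b)$. From $\log\cosh w\le\min(w^2/2,|w|)$ we get $V(u_b)\le(b-2)u_b\le(b-2)b$.
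\end{proof}

The equation $\log\frac{1-\lambda}{\lambda}=2$ defines $\lambda_c$. For $\lambda<\lambda_c$, the law tilted by $t_*$ has two peaks of equal height, and its mean can fall in the valley between them. A tilt can shift weight from one peak to the other, but no real tilt concentrates on the valley.

\subsection{Twins That Fill the Valley}

The next lemma shows that $k$ CGF values cannot certify that such a valley is deep, wherever they are taken.

\begin{lemma}\label{lem:twin}
Let $T$ be any multiset of $k$ real numbers, let $d=2\lceil k/2\rceil$, and let $t\in\R$. Let $\cI_0,\dots,\cI_m$ be consecutive intervals of equal length, with $m\ge2k+4$. Suppose that $p(x)e^{tx}\ge\beta>0$ on the first $k+2$ and on the last $k+2$ of them. Then for each $i\in\{0,\dots,m\}$, there is a $T$-twin of $L$ whose density $p^\sharp$ satisfies
\[
p^\sharp(x)e^{tx}\ge\frac{\beta}{2(2m+1)^d}\qquad\text{on }\cI_i .
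\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:twin}.
\end{proof}

\section{Error Analysis and Optimal Bounds}\label{sec:main}

\subsection{A Sharp Threshold in the Sampling Rate}

\begin{theorem}\label{thm:threshold}
Let $\dS$ be $\dA$ or $\dC$.
\begin{enumerate}
\item[(a)] There is an absolute constant $C$ such that, for all $\lambda\in[\lambda_c,1)$, $\sigma\ge1$, $n\ge1$ and $\eps\ge0$,
\[
C^{-1}\delta_n(\eps)\le\dS(\eps)\le C\,\delta_n(\eps).
\]
\item[(b)] For each $\lambda\in(0,\lambda_c)$ there are $c,R_0>0$ with the following property. Whenever $n\ge1$ and $R\triangleq\sigma^2/n\ge R_0$, there are $\eps_1,\eps_2>0$ such that
\[
\frac{\delta_n(\eps_1)}{\dS(\eps_1)}\ge cR^{1/4},\qquad
\frac{\dS(\eps_2)}{\delta_n(\eps_2)}\ge e^{cR},\qquad
\frac{\bar\delta_k(\eps_2)}{\delta_n(\eps_2)}\ge\frac{e^{cR}}{(12k\sigma)^{k+3}}\quad\text{for all }k\ge1.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
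See Appendix~\ref{app:threshold}.
\end{proof}

Part (a) holds even for $n=1$ and arbitrarily far into the tail. The last inequality in (b) applies to every accountant of the kind in Section~\ref{sec:setup}. For fixed $\lambda<\lambda_c$ and $0<\gamma\le2$, and for $n\le\sigma^{2-\gamma}$, certifying $\delta_n(\eps_2)$ within a constant factor takes $\Omega(\sigma^\gamma/\log\sigma)$ CGF values.

\begin{remark}
The points $\eps_1,\eps_2$ in the proof are of order $n$, which is far in the tail when $\sigma$ is large. We show next that the same obstruction occurs at bounded $\eps$ and polynomially small $\delta$.
\end{remark}

\subsection{Exact Limits at Small Sampling Rates}

Write $\ell\triangleq\log(1/\lambda)$ and $\chi\triangleq e^{1/\sigma^2}-1$.

\begin{assumption}\label{ass}
The numbers $\sigma,a>0$ are fixed, $\lambda\to0$, and $\delta=\lambda^a$. The number of compositions satisfies $(\log n)/\ell\to\nu\in(0,2]$ and $n\chi\lambda^2\ell\to v\in[0,\infty)$.
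\end{assumption}

A polynomial relation between $\delta$ and $\lambda$ arises when the batch size and $1/\delta$ are both powers of the size of the dataset. A fixed number of epochs $n\lambda$ gives $\nu=1$ and $v=0$. If $v>0$, then $\nu=2$ and the number of epochs tends to infinity. Put $\eps_0\triangleq\sqrt{2av}$, and define $\eps_c$ and $\Gamma$ by \eqref{eq:gamma}.

\begin{theorem}\label{thm:spa}
Under Assumption~\ref{ass}:
\begin{enumerate}
\item[(a)] $\eps[\delta_n]\to\eps_0$. If $n=O(1/\lambda)$, then $\eps[\delta_n]=O(\sqrt\lambda\,\ell)$.
\item[(b)] $\eps[\dA]$, $\eps[\dC]$ and $\eps[\dM]$ all tend to $\eps_0+\Gamma$.
\item[(c)] For every fixed $\eps>\eps_0^2/\eps_c$,
\[
\frac{\dB(\eps)}{\dA(\eps)}\sim-\frac{\ell}{12\,(\eps-\eps_0^2/\eps_c)}.
\]
In particular, $\limsup\eps[\dB]\le\eps_0^2/\eps_c$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:spa}.
\end{proof}

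Hence, when $\eps_0/\eps_c$ is small and positive, two of the SPA estimates overstate $\eps$ by a large factor and the third understates it by a large factor. The next theorem gives the most that any other use of $k$ real CGF values can certify.

\begin{theorem}\label{thm:opt}
Under Assumption~\ref{ass}, for every fixed $k\ge1$,
\[
\eps[\bar\delta_k]\to\eps_0+\left(\Gamma-\frac{2\lceil k/2\rceil-\nu}{2\sigma^2}\right)^+.
\]
This limit equals $\eps_0$ if and only if $2\lceil k/2\rceil\ge\nu+a\big((1-\eps_0/\eps_c)^+\big)^2$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:opt}.
\end{proof}

The matching upper bound is explicit. It uses one value of $K$ below the tilt $2\sigma^2\ell$ and spends the others on ordinary moments of $L$. Table~\ref{tab} evaluates the limits in one example.

\begin{table}[ht]
\centering
\begin{tabular}{cccccc}
\toprule
Truth & $\dA,\ \dC,\ \dM$ & $\dB$ & Best, $k=1,2$ & Best, $k=3,4$ & Best, $k\ge5$\\
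\midrule
$1$ & $17/8$ & at most $1/4$ & $17/8$ & $9/8$ & $1$\\
\bottomrule
\end{tabular}
\caption{The reported $\eps$ in the limit $\lambda\to0$, for $\sigma=1$, $\delta=\lambda^4$ and $v=1/8$.}\label{tab}
\end{table}

\paragraph{A fixed number of epochs.} Let $n\asymp1/\lambda$. The true $\eps$ is then $O(n^{-1/2}\log n)$, while $\dS$ reports $a/(2\sigma^2)+o(1)$. The best value certifiable from $k$ CGF values tends to $(a+1-2\lceil k/2\rceil)^+/(2\sigma^2)$. So if $a>k$, every such accountant overstates $\eps$ by a factor $\Omega(\sqrt n/\log n)$.

\paragraph{Comparison with the Berry--Esseen bound.} The certified upper bound of~\cite[Theorem~5]{SPA} uses an absolute third moment, so Definition~\ref{def:twin} does not cover it. By Lyapunov's inequality, however, its error term at any tilt $t$ is at least $cn^{-1/2}(1+t)^{-1}e^{nK(t)-\eps t}$. The estimates for $\dM$ in Appendix~\ref{app:spa} then show that, under Assumption~\ref{ass} and with the best tilt, it reports at least $\eps_0+(\Gamma-\nu/(4\sigma^2))^+-o(1)$.

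\section{Conclusion}

For the subsampled Gaussian mechanism with $\sigma\ge1$, the basic saddle-point estimates are uniformly correct up to a constant factor exactly when $\lambda\ge1/(1+e^2)$. Below that rate the tilted privacy loss can have two peaks, and a few real CGF values say little about the mass between them. Under Assumption~\ref{ass} we found the resulting loss in $\eps$ exactly, both for these estimates and for the best accountant with $k$ values. These limits are asymptotic in $\log(1/\lambda)$, and we have not measured the errors at particular finite parameters. The lower bounds do not apply to accountants that truncate or discretize $L$, or that evaluate $K$ at complex points.

\appendix

\section{Proof of Lemma~\ref{lem:twin}}\label{app:twin}

Put $N=k+2$, so that $d=N-1$ if $N$ is odd and $d=N-2$ if $N$ is even. Let $\partial$ consist of the first $N$ and the last $N$ indices in $\{0,\dots,m\}$. Let $\mathsf S$ be the shift, $(\mathsf Sq)_j=q_{j+1}$.

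\paragraph{An inequality for sequences.} We claim that if $(q_j)_{j\in\Z}$ is nonnegative and $\prod_{i=1}^N(\mathsf S-z_i)q=0$, where $0<z_1\le\dots\le z_N$, then
\begin{equation}\label{eq:turan}
\max_{0\le j\le m}q_j\le(2m+1)^d\,B,\qquad B\triangleq\max_{j\in\partial}q_j .
\end{equation}

We first show that some $d$ of the factors $\mathsf S-z_i$ send $q$ to a sequence whose absolute value is convex. If $N$ is odd, any $d$ factors leave a geometric sequence. Let $N$ be even. Every real solution of the recurrence is a divided difference
\[
q_j=[z_1,\dots,z_N]\big(z^jA(z)\big)
\]
for a real polynomial $A$ of degree less than $N$. That is, $q_j$ is the sum of the residues of $z^jA(z)/\prod_i(z-z_i)$ at the $z_i$. Applying $\mathsf S-z_i$ deletes the node $z_i$. If $A(z_i)=0$ for some $i$, delete all nodes except $z_i$ and one other; the result is geometric. Otherwise, the residue at $z_N$ dominates as $j\to\infty$ and has the sign of $A(z_N)$. The residue at $z_1$ dominates as $j\to-\infty$. If $z_1$ has multiplicity $\mu$, this residue has the sign of $(-1)^{\mu-1}(-1)^{N-\mu}A(z_1)=-A(z_1)$. Nonnegativity of $q$ thus forces $A(z_1)<0<A(z_N)$. Deleting all nodes except $z_1$ and $z_N$ leaves
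\[
\frac{A(z_N)z_N^j-A(z_1)z_1^j}{z_N-z_1},
\]
which is positive and convex in $j$.

Now normalize the factors: let $\nabla_z=1-z^{-1}\mathsf S$ for $z\ge1$, and $\nabla_z=\mathsf S-z$ for $z<1$. Solving backward in the first case and forward in the second gives, for any sequence $y$,
\begin{equation}\label{eq:step}
\max_{0\le j\le m'}|y_j|\le\max(|y_0|,|y_{m'}|)+m'\max_{0\le j\le m'-1}|(\nabla_zy)_j| .
\end{equation}
Let $q^{(i)}$ be the result of applying to $q$ the first $i$ of the $d$ chosen factors, so normalized. Their coefficients have absolute value at most one and $i<N$, so $|q^{(i)}_0|$ and $|q^{(i)}_{m-i}|$ are at most $2^iB$. By convexity, $|q_j^{(d)}|\le2^dB$ for $0\le j\le m-d$. Using \eqref{eq:step} $d$ times bounds the left side of \eqref{eq:turan} by $\sum_{i=0}^d(2m)^iB\le(2m+1)^dB$.

\paragraph{Construction of the twin.} Extend the intervals to a tiling $(\cI_j)_{j\in\Z}$ of $\R$, and define functionals on $\cE_T$ by $\Lambda_j(f)=\int_{\cI_j}f(x)e^{-tx}dx$. If $h$ is the common length, the sequence $(\Lambda_j(f))_j$ satisfies the recurrence with the positive roots $e^{(\tau-t)h}$, $\tau\in T^+$. If it vanishes on $\partial$, it vanishes identically. Then $f=0$, since a nonzero element of $\cE_T$ has finitely many real zeros.

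Put $D=(2m+1)^d$ and $\Phi=2D\sum_{j\in\partial}\Lambda_j-\Lambda_i$. By \eqref{eq:turan}, $\Phi$ is strictly positive on the nonzero elements of the closed cone $\{f:\Lambda_j(f)\ge0\text{ for all }j\}$. So $\Phi$ is an interior point of the dual cone, which is the closure of the convex cone generated by the $\Lambda_j$. In finite dimension, a convex set and its closure have the same interior. Hence $\Phi=\sum_jc_j\Lambda_j$ is a finite sum with $c_j\ge0$. Define
\[
p^\sharp(x)=p(x)+\beta e^{-tx}\Big(\frac1{2D}\Big(\mathbf 1_{\cI_i}(x)+\sum_jc_j\mathbf 1_{\cI_j}(x)\Big)-\sum_{j\in\partial}\mathbf 1_{\cI_j}(x)\Big).
\]
The hypothesis on $p$ shows that $p^\sharp\ge0$ and gives the claimed bound on $\cI_i$. The identity for $\Phi$ gives $\int fp^\sharp=\int fp$ for $f\in\cE_T$. Taking $f=1$ and $f=e^{-x}$ shows that $p^\sharp$ is the density of a PLRV. \qed

\section{Proof of Theorem~\ref{thm:threshold}}\label{app:threshold}

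By \eqref{eq:same}, it is enough to treat $\dS=\dA$.

\subsection{Rates at or above the threshold}

Here $b\le2+3/(2\sigma^2)\le7/2$, so $p$ is $6$-log-concave by Proposition~\ref{prop:shape}. So is each tilt $\tilde p$.

We show that the density of $\tilde S_n$ satisfies \eqref{eq:reg} with absolute constants. We use the following local limit theorem~\cite[Theorem~1.1]{BG}. If i.i.d.\ variables have mean zero, variance one, density at most $A$ and third absolute moment $\beta_3$, then the density of their normalized sum is uniformly within $CA^2\beta_3/\sqrt n$ of the standard normal density. Lemma~\ref{lem:lc} bounds $A$ and $\beta_3$ for the standardized $\tilde p$. This gives \eqref{eq:reg} for all $n$ above an absolute constant $n_0$. For $n\le n_0$, the density of $\tilde S_n$ is $6n_0$-log-concave, because convolution preserves log-concavity, and Lemma~\ref{lem:lc} applies directly.

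The log-concave density of $-E_t-E_{t+1}$ also satisfies \eqref{eq:reg}. Let $s_1,s_2$ be the standard deviations of these two independent parts of $W_n$. The convolution formula gives
\[
\frac{2c^3\min(s_1,s_2)}{s_1s_2}\le f_{W_n}(\E W_n)\le\frac C{\max(s_1,s_2)}.
\]
Since $\Var W_n=s_1^2+s_2^2$, part (a) follows from \eqref{eq:ratio}.

\subsection{Rates below the threshold}

Constants now depend only on $\lambda$. We take $R_0$ large. Then $\sigma^2\ge R_0$ is large, $n\le\sigma^2$, and $b$ is close to $b_\infty=\log\frac{1-\lambda}\lambda>2$. Since $u_{b_\infty}<b_\infty$ and $x(-b_\infty)=0$, we have $x_-\ge c$. Also $x_+-x_-=u_b\asymp1$.

\paragraph{Decomposition of the tilted law.} By Proposition~\ref{prop:shape} and continuity in $b$, there is a constant $r>0$ such that the windows $[x_\pm-r,x_\pm+r]$ are disjoint, $-C\le G''\le-c$ on them, and $G(x)\le\max G-c(1+x^2)$ on the rest of the support. Take $t=t_*+s$ with $|s|\le\sigma$. Then $t\asymp\sigma^2$ and $\tilde p\propto e^{\sigma^2(G-\max G)+sx}$.

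Label each summand of $\tilde S_n$ by $-$ or $+$ if it lies in the corresponding window, and by $0$ otherwise. On a window, put $x=x_\pm+y/\sigma$. The exponent $\sigma^2(G-\max G)+s(x-x_\pm)$ then lies between $-Cy^2-|y|$ and $-cy^2+|y|$. This has three consequences.
\begin{itemize}
\item The windows have unnormalized masses $\asymp\sigma^{-1}e^{sx_\pm}$. Hence the integral of $(1+x^2)\tilde p$ outside them is at most $e^{-c\sigma^2}$.
\item Let $\alpha$ be the probability of the label $+$, given that the label is not $0$. Then $\alpha/(1-\alpha)\asymp e^{su_b}$. By continuity in $s$, every $\alpha\in[\sigma^{-3},1/2]$ is attained.
\item The conditional laws on the windows are log-concave, with means $\mu_\pm=x_\pm+O(1/\sigma)$ and variances $\asymp\sigma^{-2}$.
\end{itemize}
These conditional laws are also sub-Gaussian with variance proxy $C/\sigma^2$. Indeed, a density on an interval whose logarithm has second derivative at most $-\kappa$ has variance at most $1/\kappa$~\cite{BL}, and this applies to all their tilts.

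Put $\Delta=\mu_+-\mu_-\asymp1$ and $w=n\mu_--1/t-1/(t+1)$. Given that no label is $0$ and exactly $i$ labels are $+$, the variable $W_n$ has a log-concave density $f_i$ with mean $w+i\Delta$ and variance $\asymp1/R$. Moreover,
\begin{equation}\label{eq:meanvar}
\E W_n=w+n\alpha\Delta+O(e^{-c\sigma^2}),\qquad \Var W_n=n\alpha(1-\alpha)\Delta^2+\Theta(1/R).
\end{equation}
We take $\eps=\E W_n$, so that $t$ is the saddle point. This $\eps$ is positive and of order $n$. It remains to choose $\alpha$.

\paragraph{Underestimation.} By Lemma~\ref{lem:lc}, there is $c_1>0$ such that $f_0\ge c_1\sqrt R$ within distance $c_1/\sqrt R$ of $w$. Choose $\alpha$ with $n\alpha\Delta=c_1/(2\sqrt R)$. This is possible because $n\sqrt R\le\sigma^2$. Call the resulting point $\eps_1$. All labels are $-$ with probability at least $1/2$, so $f_{W_n}(\eps_1)\ge c\sqrt R$. By \eqref{eq:meanvar}, $\Var W_n\ge c/\sqrt R$. The ratio \eqref{eq:ratio} is therefore at least $cR^{1/4}$.

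\paragraph{Overestimation.} Choose $\alpha=1/(2n)$, and call the resulting point $\eps_2$. It is at distance at least $\Delta/3$ from every $w+i\Delta$. By the sub-Gaussian bound and $t\asymp\sigma^2$, the $f_i$-mass at distance at least $\Delta/4$ from $w+i\Delta$ is at most $Ce^{-cR}$. On the segment from $w+i\Delta$ to $\eps_2$, log-concavity bounds $f_i$ below by the smaller of its two endpoint values. That smaller value is thus at most $Ce^{-cR}$. Since $f_i(w+i\Delta)\ge c\sqrt R$, we conclude that $f_i(\eps_2)\le Ce^{-cR}$.

Some label is $0$ with probability at most $ne^{-c\sigma^2}$. On that event the conditional density of $W_n$ is at most $t$, because of the term $E_t$. Hence
\begin{equation}\label{eq:valley}
f_{W_n}(\eps_2)\le Ce^{-cR}.
\end{equation}
As $\Var W_n\le C$, \eqref{eq:ratio} gives the second inequality, after decreasing $c$ and increasing $R_0$.

\paragraph{Arbitrary accountants.} Keep $\alpha=1/(2n)$, and fix $T$ with $|T|=k$. Divide $[x_-,x_+]$ into $m+1=(k+2)\lceil\sigma\rceil$ equal intervals. The first and last $k+2$ of them lie within $C/\sigma$ of $x_-$ and $x_+$ respectively, where $\tilde p\ge c\alpha\sigma\ge c/\sigma$. Mixtures of twins are twins. Averaging the $m+1$ twins from Lemma~\ref{lem:twin}, and using $d\le k+1$, we get a twin density $p^\sharp$ with
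\[
\frac{p^\sharp(x)e^{tx}}{M(t)}\ge\frac{c}{\sigma(2m+2)^{k+2}}\ge\kappa\triangleq\frac{c}{(12k\sigma)^{k+3}}\qquad\text{on }[x_-,x_+].
\]
Let $L'$ have density $(1-\frac1{2n})p+\frac1{2n}p^\sharp$. With probability at least $1/4$, exactly one of $n$ copies of $L'$ is drawn from $p^\sharp$. Applying Lemma~\ref{lem:density} to the other $n-1$ copies gives
\[
\delta_n^{L'}(\eps_2)\ge\frac14\int p^\sharp(x)\,\delta_{n-1}(\eps_2-x)\,dx\ge\frac\kappa4\,e^{F_{\eps_2}(t)}\ \PP\big[\eps_2-W_{n-1}\in[x_-,x_+]\big].
\]
With probability at least $1/3$, all $n-1$ labels are $-$. Given this, $\eps_2-W_{n-1}$ has mean $(x_-+x_+)/2+O(1/\sigma)$ and variance $O(1/R)$. By Chebyshev's inequality, the displayed probability is at least $1/6$. Dividing by $\delta_n(\eps_2)=e^{F_{\eps_2}(t)}f_{W_n}(\eps_2)$ and using \eqref{eq:valley} gives the third inequality, after a last adjustment of $c$ and $R_0$. \qed

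\section{Proof of Theorem~\ref{thm:spa}}\label{app:spa}

In this appendix and the next, constants may depend on every parameter that is held fixed as $\lambda\to0$. Put $\theta_*=2\sigma^2$, and for $\eps\ge0$ define
\[
I(\eps)=\sup_{\theta\ge0}\Big(\theta\eps-\frac{v\theta^2}2\Big),\qquad J(\eps)=\max_{0\le\theta\le\theta_*}\Big(\theta\eps-\frac{v\theta^2}2\Big).
\]
For $\eps>0$ we have $I(\eps)=\eps^2/(2v)$, read as $\infty$ if $v=0$. The function $J$ is continuous and strictly increasing. It agrees with $I$ up to $v\theta_*=\eps_0^2/\eps_c$, and equals $\theta_*\eps-v\theta_*^2/2$ from there on. Substitution gives $J(\eps_0+\Gamma)=a$.

\subsection{Tilted moments}

Let $\cB=\{Y\le\ell/2\}$. Split $M^{(j)}(t)=B_j(t)+H_j(t)$, where $B_j(t)=\E[L^je^{tL};\cB]$ and $H_j(t)=\E[L^je^{tL};\cB^c]$.

\begin{lemma}\label{lem:mom}
Fix $\sigma$ and $j\ge0$. Let $\lambda\to0$ and $t/\ell\to\theta\in\R$.
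\begin{enumerate}
\item[(i)] $B_0=1+(\theta^2/2+o(1))\chi\lambda^2\ell^2$, \ $B_1=(\theta+o(1))\chi\lambda^2\ell$, \ $B_2\sim\chi\lambda^2$, \ and $B_j=O(\lambda^j)$.
\item[(ii)] Let $t\ge-1$. If $\theta<\theta_*$, then $0\le H_j\le e^{-c\ell^2}$. If $\theta=\theta_*$, then $H_j=(1+o(1))\ell^jH_0+O(\lambda^A)$ for every $A$.
\item[(iii)] $p\ge c/\lambda$ on $[0,\lambda]$, and $p\ge e^{-\theta_*\ell^2-C\ell}$ on $[\ell-1,\ell+1]$. In particular, $K(t)\ge c\ell^2$ if $\theta>\theta_*$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Put $\xi=e^Y-1$, so that $\E_Q\xi=0$, $\E_Q\xi^2=\chi$ and $L=\log(1+\lambda\xi)$. For $\lambda\le1/2$ we have $|L|\le2\lambda|\xi|$ and $|L-\lambda\xi|\le\lambda^2\xi^2$. Gaussian tails give $\E_Q[1+|\xi|;\cB^c]\le e^{-c\ell^2}$. Hence
\[
\E_Q[L;\cB]=O(\lambda^2),\qquad\E_Q[L^2;\cB]\sim\chi\lambda^2,\qquad\E_Q|L|^j=O(\lambda^j).
\]
On $\cB$ we have $-2\lambda\le L\le\sqrt\lambda$, so $(t+1)L\to0$ uniformly. Now expand the exponential in $B_j=\E_Q[L^je^{(t+1)L};\cB]$.

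(ii) At $Y=z\ell$ with $z>1/2$, we have $(z-1)^+\ell\le L\le(z-1)^+\ell+1$. So the integrand of $H_j$, as an integral in $z$, is at most
\[
\exp\Big(\ell^2\big[\theta(z-1)^+-\sigma^2z^2/2+o(1)z^2\big]\Big),
\]
uniformly in $z$. Observe that $\theta_*(z-1)^+-\sigma^2z^2/2=-\frac{\sigma^2}2\min(z,|z-2|)^2$. If $\theta<\theta_*$, the bracket is therefore at most $-cz^2$. If $\theta=\theta_*$, the same holds outside $|z-2|\le\eta$, for each fixed $\eta>0$. Inside that range, $|L/\ell-1|\le\eta+1/\ell$. Let $\eta\to0$ so slowly that the outside contributions to $H_0$ and $H_j$ stay below $\exp(-\ell^{3/2})$.

(iii) Write $p(x)=e^x\varphi(y)\,dy/dx$, where $\varphi$ is the $Q$-density of $Y$ and $dy/dx=e^{x-y}/\lambda\ge1$. On the first interval $0\le y\le1$, and on the second $y=2\ell+O(1)$.
\end{proof}

Since the lemma holds along every sequence with $t/\ell$ convergent, its estimates are uniform over $-1\le t\le\theta\ell$ for each fixed $\theta<\theta_*$.

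\subsection{The true curve}

We show that, for fixed $\eps>0$,
\begin{equation}\label{eq:true}
-\ell^{-1}\log\delta_n(\eps)\to I(\eps).
\end{equation}
For any $t\ge0$,
\begin{equation}\label{eq:trunc}
\delta_n(\eps)\le\PP[S_n>\eps]\le nH_0(0)+e^{-t\eps}B_0(t)^n .
\end{equation}
By Lemma~\ref{lem:mom}, $nH_0(0)\le e^{-c\ell^2}$ and $B_0(\theta\ell)^n=\exp((v\theta^2/2+o(1))\ell)$. Optimizing over $\theta$ gives the required upper bound on $\delta_n$.

For the lower bound we may assume $v>0$. Fix $\eta>0$, restrict each summand to $\cB$, and tilt by $t=(\eps+2\eta)\ell/v$. The tilted sum has mean $nB_1/B_0\to\eps+2\eta$ and variance at most $nB_2/B_0\to0$. It lies in $[\eps+\eta,\eps+3\eta]$ with probability tending to one. So for small $\lambda$,
\[
\delta_n(\eps)\ge\tfrac12(1-e^{-\eta})\,B_0(t)^ne^{-t(\eps+3\eta)}.
\]
Letting $\lambda\to0$ and then $\eta\to0$ proves \eqref{eq:true}. By monotonicity of $\delta_n$, we get $\eps[\delta_n]\to\eps_0$.

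If $n=O(1/\lambda)$, take $t=\lambda^{-1/2}$, so that $tL\le1$ on $\cB$. The quadratic $1+z+z^2$ is positive everywhere and is at least $e^z$ for $z\le1$. Thus $B_0(t)\le1+t\,\E L+t^2\,\E L^2=1+O(\lambda)$. Now \eqref{eq:trunc} gives $\delta_n(\eps)\le e^{-c\ell^2}+Ce^{-\eps/\sqrt\lambda}$, which completes part (a).

\subsection{The estimates}

Let $\eps_\lambda\to\eps\in[0,\infty)$ with $\eps_\lambda\ge0$. The saddle point solves $nK'(t_0)=\eps_\lambda+1/t_0+1/(t_0+1)$. For bounded $t$ we have $nK'(t)\to0$, so $t_0\to\infty$ and $nK'(t_0)\to\eps$. For $\theta>\theta_*$, convexity and Lemma~\ref{lem:mom}(iii) give $K'(\theta\ell)\ge K(\theta\ell)/(\theta\ell)\to\infty$. Hence $\limsup t_0/\ell\le\theta_*$.

Pass to any subsequence along which $t_0/\ell\to\theta$. Since $K'(t_0)=(B_1+H_1)/(B_0+H_0)$ is bounded, Lemma~\ref{lem:mom} forces $H_0\to0$, and then
\[
n\ell H_0(t_0)\to g\triangleq\eps-v\theta\ge0,\qquad\text{with }g=0\text{ unless }\theta=\theta_*.
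\]
Thus $\theta$ attains the maximum that defines $J(\eps)$, and $nK(t_0)=(v\theta^2/2+o(1))\ell$. Also $t_0^{-2}\le F_{\eps_\lambda}''(t_0)=O(\ell)$. It follows that $\dA(\eps_\lambda)=\lambda^{J(\eps)+o(1)}$. As the sequence $\eps_\lambda$ was arbitrary, $-\ell^{-1}\log\dA\to J$ uniformly on compact subsets of $[0,\infty)$. So $\eps[\dA]\to\eps_0+\Gamma$, and by \eqref{eq:same} the same holds for $\dC$.

For $\dM$, fix $0<\theta<\theta_*<\theta'$. On $[0,\theta\ell]$ we have $nK(t)=vt^2/(2\ell)+o(\ell)$ uniformly. On $[\theta\ell,\theta'\ell]$ we have $K(t)\ge K(\theta\ell)$, and beyond $\theta'\ell$ we have $K(t)\ge c\ell t$. Letting $\theta,\theta'\to\theta_*$ gives $\dM(\eps)=\lambda^{J(\eps)+o(1)}$. This proves part (b).

Finally, fix $\eps>v\theta_*$. Then $\theta=\theta_*$ and $g=\eps-v\theta_*>0$. By Lemma~\ref{lem:mom}, the tilted moments $m_j=M^{(j)}(t_0)/M(t_0)$ satisfy $nm_1\to\eps$ and $nm_j\sim g\ell^{j-1}$ for $j=2,3,4$. The cumulant $K^{(j)}(t_0)$ differs from $m_j$ by products of at least two moments of total degree $j$, and each product is $O(\ell^{j-2}/n^2)$. Therefore $F_\eps^{(j)}(t_0)\sim g\ell^{j-1}$ for $j=2,3,4$. The correction factor in \eqref{eq:msd} is then asymptotic to $(\frac18-\frac5{24})\ell/g=-\ell/(12g)$. This proves part (c). \qed

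\section{Proof of Theorem~\ref{thm:opt}}\label{app:opt}

Let $d=2\lceil k/2\rceil$, so that $d\ge2\ge\nu$. We prove that, for fixed $\eps>0$,
\begin{equation}\label{eq:exponent}
-\ell^{-1}\log\bar\delta_k(\eps)\to\min\{I(\eps),\ J(\eps)+d-\nu\}.
\end{equation}
This implies the theorem. Indeed, $\bar\delta_k$ is nonincreasing and the right side is strictly increasing, so $\eps[\bar\delta_k]$ tends to the infimum of the $\eps$ at which the right side exceeds $a$. The condition $I(\eps)>a$ means $\eps>\eps_0$. If $\Gamma=0$, this already gives $J(\eps)>a$. If $\Gamma>0$, then $J(\eps)=a+\theta_*(\eps-\eps_0-\Gamma)$ for $\eps\ge\eps_0$, and the formula follows.

For $\eps\le v\theta_*$, the right side of \eqref{eq:exponent} is $I(\eps)=J(\eps)$. Since $L$ is its own twin, $\delta_n\le\bar\delta_k\le\dM$, and Appendix~\ref{app:spa} gives \eqref{eq:exponent}. From now on, $\eps>v\theta_*$.

\subsection{Lower bound}

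The bound $\bar\delta_k\ge\delta_n$ accounts for the term $I(\eps)$. For the other term, fix $\eta\in(0,1/2)$ and let $T$ be arbitrary. None of the estimates below depends on $T$. Put
\[
t=(\theta_*+\eta)\ell,\qquad x_0=\eps-v\theta_*+2\eta,\qquad h=\frac\lambda{k+2},\qquad m=\lfloor\ell/h\rfloor,\qquad\cI_j=[jh,(j+1)h).
\]
By Lemma~\ref{lem:mom}(iii), the hypothesis of Lemma~\ref{lem:twin} holds with $\beta=c/\lambda$. Apply it to an interval $\cI_i\subset[x_0,x_0+2h]$. The twin density $p^\sharp$ gives this interval mass at least
\[
\omega\triangleq\frac{h\beta\,e^{-t(x_0+2h)}}{2(2m+1)^d}=\lambda^{d+(\theta_*+\eta)x_0+o(1)},
\]
and $n\omega\to0$. Write $p^\sharp=\omega\rho_1+(1-\omega)\rho_2$, where $\rho_1,\rho_2$ are densities and $\rho_1$ is supported on $\cI_i$. Then $\int e^{-x}\rho_2\le1/(1-\omega)$.

Let $L'$ be the twin with density $(1-\eta)p+\eta p^\sharp$. Generate each of $n$ copies by first choosing a component among $p,\rho_1,\rho_2$. With probability $(1+o(1))n\eta\omega$, exactly one copy uses $\rho_1$ and at least $n'=\lceil(1-2\eta)n\rceil$ copies use $p$. Condition on such a choice of components. The sum is then at least $S_{n'}+x_0+U$, where the remainder $U$ is independent of $S_{n'}$ and $\E e^{-U}\le(1-\omega)^{-n}\le e^\eta$. For $A>0$, the function $y\mapsto(1-Ay)^+$ is convex and nonincreasing. Jensen's inequality in $y=e^{-U}$ therefore gives
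\[
\delta_n^{L'}(\eps)\ge(1+o(1))\,n\eta\omega\ \delta_{n'}(\eps-x_0+\eta)=(1+o(1))\,n\eta\omega\ \delta_{n'}(v\theta_*-\eta).
\]
The last factor is at least $\lambda^{v\theta_*^2/(2-4\eta)+o(1)}$. For $v>0$, this follows from monotonicity and \eqref{eq:true} with $n'$ in place of $n$. For $v=0$, Jensen's inequality gives $\delta_{n'}(-\eta)\ge1-e^{-\eta}$. Letting $\eta\to0$, we obtain
\[
\limsup\big(-\ell^{-1}\log\bar\delta_k(\eps)\big)\le d-\nu+\theta_*(\eps-v\theta_*)+v\theta_*^2/2=J(\eps)+d-\nu .
\]

\subsection{Upper bound}

Fix $\theta\in(0,\theta_*)$ and put $t=\theta\ell$. Let $T$ contain $t$ and $d-2$ copies of $0$, which is possible since $d-1\le k$. For even $j\ge2$ and $s>0$, define
\[
\psi_{j,s}(x)\triangleq x^j\,\E\,e^{(s\zeta_1-\zeta_2)x}\ \ge0,
\]
where $(\zeta_1,\dots,\zeta_{j+1})$ is uniform on the probability simplex. By the Hermite--Genocchi formula, $\psi_{j,s}(x)/j!$ is the divided difference of $\tau\mapsto e^{\tau x}$ at the nodes $s$, $-1$ and $j-1$ copies of $0$. Thus $\psi_{2,t},\psi_{d,t}\in\cE_T$, and the case $j=2$ reads
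\begin{equation}\label{eq:newton}
e^{sx}=1+s(1-e^{-x})+\tfrac12s(s+1)\,\psi_{2,s}(x).
\end{equation}
Let $L'$ be any $T$-twin. The number $\E\psi_{j,t}(L)$ is an average of $M^{(j)}$ over $[-1,t]$. So Lemma~\ref{lem:mom} gives, independently of $L'$,
\begin{equation}\label{eq:psi}
\E\psi_{2,t}(L')\sim\chi\lambda^2,\qquad\E\psi_{d,t}(L')=O(\lambda^d).
\end{equation}
Let $S_n'$ be a sum of $n$ independent copies of $L'$, and call a copy \emph{large} if it exceeds $\ell^{-2}$. We bound $\delta_n^{L'}(\eps)\le\PP[S_n'>\eps]$ in two parts.

\paragraph{No large copy.} Fix $\theta_1\ge\theta_*$ and put $s=\theta_1\ell\ge t$. For $x\le\ell^{-2}$ we have $\psi_{2,s}(x)\le e^{s/\ell^2}\psi_{2,t}(x)$. For $x>\ell^{-2}$ we have $1+s(1-e^{-x})>0$. Using \eqref{eq:newton}, \eqref{eq:psi} and $\E e^{-L'}=1$,
\[
\E\big[e^{sL'};L'\le\ell^{-2}\big]\le1+\tfrac12s(s+1)e^{s/\ell^2}\,\E\psi_{2,t}(L')=1+(\theta_1^2/2+o(1))\chi\lambda^2\ell^2 .
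\]
By Markov's inequality, $\PP[S_n'>\eps,\text{ no copy is large}]\le\lambda^{\theta_1\eps-v\theta_1^2/2+o(1)}$. Since $\eps>v\theta_*$, the supremum of this exponent over $\theta_1\ge\theta_*$ is $I(\eps)$.

\paragraph{Some large copy.} Fix $\eta\in(0,1)$ and put $t'=(1-\eta)t$. For $t\ge1$, the event $\zeta_1\ge1-\eta/2$ implies $t\zeta_1-\zeta_2\ge t'$. Hence $\psi_{d,t}(x)\ge c\,\ell^{-2d}e^{t'x}$ for $x>\ell^{-2}$. By \eqref{eq:psi}, $\E[e^{t'L'};L'>\ell^{-2}]\le\lambda^{d+o(1)}$. Also $\E e^{t'L'}\le M(t)^{1-\eta}\le M(t)$. A union bound over the position of a large copy gives
\[
\PP[S_n'>\eps,\text{ some copy is large}]\le n\,\lambda^{d+o(1)}e^{-t'\eps}M(t)^{n-1}=\lambda^{d-\nu+(1-\eta)\theta\eps-v\theta^2/2+o(1)} .
\]
As $\eta\to0$ and $\theta\to\theta_*$, this exponent tends to $J(\eps)+d-\nu$. Both parts are uniform in $L'$, and \eqref{eq:exponent} follows. \qed

\end{document}
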